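\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\stocG}{\mathsf{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Noise and Geometry Do Not Decouple:\\ Data-Driven Mirror Descent with Inexact Stochastic Subgradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-to-optimize (L2O) uses the geometry of a problem class to converge faster, and stochastic gradients to make each step cheap. Classical rates suggest that the two effects decouple into a deterministic term and a noise term. This work shows that they need not. We consider convex minimization over a known convex set of Gaussian width at most $w$ and diameter at most $D$, using $T$ queries of $\delta$-subgradients of norm at most $L$ with sub-Gaussian noise of level $\sigma$. We first propose a stochastic mirror descent method whose potential is an input-convex network grown during the run. Up to logarithms, its expected error is of order
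\[
\delta+\frac{Lw}{T}+\Big(\frac{L^2w^2\sigma D}{T^2}\Big)^{1/3}+\frac{\sigma w}{\sqrt T}.
\]
We then show that on a worst-case set no optimizer, learned or otherwise, improves this rate by more than logarithmic factors, provided that $\sigma\le L$, $(w/D)^2\le T\le (w/D)^6$, and $\delta$ is an arbitrarily small fixed fraction of the target accuracy. In particular, the mixed term is necessary. Decoupling can also fail for unbiased gradients: in dimension $n$, with bounded-variance noise, we prove a lower bound of $n^{10/9-o(1)}$ queries where the deterministic and statistical terms are both $\tilde{\mathcal O}(n)$. This answers an open problem of Marsden, O'Carroll, Sidford and Zhang in the negative. All results count oracle calls rather than arithmetic operations.
\end{abstract}

\section{Introduction}

Many tasks in imaging and machine learning require solving a large number of similar convex problems
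\begin{equation}\label{eq:problem}
 f^*=\min_{x\in K} f(x).
\end{equation}
Examples include total variation reconstruction and the training of support vector machines. The objective $f$ is often nonsmooth and changes between instances. The set $K\subset\R^n$ describes what the solutions have in common, and may be much smaller than a Euclidean ball of the same diameter. At large scale, the subgradients of $f$ are available only approximately and with random noise.

Convergence bounds for such problems are usually a sum of two terms. One is the rate without noise, and the other is the statistical error caused by the noise \citep{nemirovski2009,lan2012}. This structure suggests that an improvement of the deterministic rate can be combined with stochastic gradients at no further cost. We study whether this is so when the improvement comes from the geometry of $K$.

\subsection{Learning-to-Optimize}

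Learning-to-optimize (L2O) adapts an optimizer to a class of problems. Model-free methods learn the whole update rule \citep{andrychowicz2016}, while model-based methods learn components of a convergent algorithm \citep{banert2020}. Learned mirror descent (LMD) is of the second kind, and represents the mirror potential by an input-convex neural network (ICNN) \citep{amos2017,tan2023}.

Our starting point is the work of \citet{tan2024}, which combines LMD with acceleration and randomization. Its stochastic oracle returns a subgradient corrupted by zero-mean noise and by a deterministic error, the latter modeling the mismatch between the two learned mirror maps. The guarantees in this setting are of order $T^{-1/2}$, plus a constant due to the deterministic error. They leave open how much an optimizer can gain from the geometry of the class under such an oracle, and whether that gain survives the noise.

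\subsection{Existing Theory}

With a suitable potential, mirror descent is nearly optimal for a broad class of online problems \citep{srebro2011}. For a fixed objective, faster rates are possible. \citet{bullins2026} and \citet{loginov2026} study problems where the feasible set and the Lipschitz condition have different geometries. In particular, for Euclidean $L$-Lipschitz functions on any compact convex set of Gaussian width $w$, a cutting method with an exact oracle has error $\tilde{\mathcal O}(Lw/T)$ \citep[App.~C.5]{loginov2026}. This method is based on Steiner points, which were used earlier for chasing convex bodies and functions \citep{bubeck2020,sellke2020}. Cuts are sensitive to noise. If the noise level is $\sigma$ and $K$ has diameter $D$, making each cut valid to accuracy $\eps$ by averaging multiplies the cost by about $1+(\sigma D/\eps)^2$.

The closest work with noise is that of \citet{marsden2025} on Euclidean balls. They show that for isotropic noise, the cutting-plane complexity $\tilde{\mathcal O}(n)$ and the statistical complexity add rather than multiply. Their Open Problem~1 asks whether this remains true when the noise only has bounded variance.

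We make the following contributions.
\begin{enumerate}[leftmargin=*]
\item \textbf{Stochastic mirror descent with a growing potential.} For every compact convex $K$, with sub-Gaussian noise and subgradient error $\delta\le\eps/8$, our method reaches expected error $\eps$ with
\[
\tilde{\mathcal O}\Big(1+\frac{Lw}{\eps}\sqrt{1+\frac{\sigma D}{\eps}}+\frac{\sigma^2w^2}{\eps^2}\Big)
\]
oracle calls (Theorem~\ref{thm:upper}). The overhead of averaging is thus replaced by its fourth root. We assume that the mirror map is evaluated exactly.
\item \textbf{A matching lower bound for all optimizers.} The corresponding rate is optimal up to logarithms in the worst case over $K$, when $\sigma\le L$, $(w/D)^2\le T\le(w/D)^6$ and $\delta$ is any fixed fraction of $\eps$ (Theorem~\ref{thm:lower}). It can exceed the sum of the deterministic and statistical rates by a power of $T$. The bound applies even to optimizers that know the distribution of the instances.
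\item \textbf{Failure of decoupling for unbiased gradients.} A variant of the construction has $\delta=0$ and anisotropic Gaussian noise. It gives a negative answer to Open Problem~1 of \citet{marsden2025} (Theorem~\ref{thm:exact}).
\end{enumerate}

\subsection{Mirror Descent and the Inexact Stochastic Oracle}

Throughout, $\|\cdot\|$ is the Euclidean norm, $a_+=\max\{a,0\}$, and $Z$ is a standard Gaussian vector. The letters $c,C$ denote positive absolute constants unless stated otherwise. Let $f:\R^n\to\R$ be convex, let $K$ be nonempty, compact and convex, and let $x^*$ solve (\ref{eq:problem}). We fix numbers $0<D\le w$ with
\[
\E\max_{x\in K}\ip{Z}{x}\le w,\qquad \operatorname{diam}K\le D,
\]
and call $s=w^2/D^2$ the \emph{effective dimension}. The requirement $D\le w$ costs only a constant, since the diameter of a set is at most $\sqrt{2\pi}$ times its Gaussian width. For example, the convex hull of the $q$-sparse unit vectors has $s=\mathcal O(q\log n)$.

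A query at $x$ returns $\stocG(x,\xi)=g(x)+\Delta(x,\xi)$, subject to two assumptions.

\begin{assumption}\label{as:g}
The map $g$ is deterministic and measurable. For every $x$, we have $\|g(x)\|\le L$, and $g(x)$ is a $\delta$-subgradient: $f(x')\ge f(x)+\ip{g(x)}{x'-x}-\delta$ for all $x'$.
\end{assumption}

\begin{assumption}\label{as:noise}
Each query uses an independent sample $\xi$. For every $x$ and every convex $\phi:\R^n\to\R$, we have $\E\,\phi(\Delta(x,\xi))\le\E\,\phi(\sigma Z)$.
\end{assumption}

Our upper bound uses the $\delta$-subgradient property only through
\begin{equation}\label{eq:minty}
\ip{g(x)}{x-x^*}\ge f(x)-f^*-\delta\qquad (x\in K).
\end{equation}
This also holds if $g$ is a subgradient plus an error $U$ with $|\ip{U(x)}{x-x^*}|\le\delta$, which is the setting of \citet[Thm.~2]{tan2024}. Assumption~\ref{as:noise} implies that the noise is centered. It covers sub-Gaussian noise: by \citet[Thm.~1.1]{vanhandel2025}, a centered vector with $\PP(|\ip{e}{\Delta}|>r\sigma_0)\le2e^{-r^2/2}$ for all unit $e$ and $r\ge0$ satisfies it with $\sigma=C\sigma_0$.

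\begin{definition}
An \emph{optimizer with budget $T$} is a measurable, possibly randomized rule that makes at most $T$ adaptive queries anywhere in $\R^n$ and returns a point $\hat x$. It may depend on $K$ and on all the parameters, and accesses $f$ only through $\stocG$.
\end{definition}

Stochastic mirror descent (SMD) with stored dual iterates is one such optimizer. Given a backward mirror map $\nabla\Psi$, it queries $x=\nabla\Psi(y)$ and updates $y\leftarrow y-\stocG(x,\xi)$, the step-size being absorbed in $\Psi$. No forward map is needed \citep{tan2024}.

The rate that we study, and an associated batch size, are
\begin{equation}\label{eq:rate}
\mathcal R_T=\frac{Lw}{T}+\mathcal M_T+\frac{\sigma w}{\sqrt T},\qquad
\mathcal M_T=\Big(\frac{L^2w^2\sigma D}{T^2}\Big)^{1/3},\qquad
b_0=\Big(\frac{\sigma DT}{Lw}\Big)^{2/3}.
\end{equation}
For $\sigma>0$, note that $\mathcal M_T=Lw\sqrt{b_0}/T=\sigma D/b_0$. Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:lower} proves the two lower bounds.

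\section{Stochastic MD with a Growing Potential}\label{sec:upper}

In this section, we let SMD learn its mirror map while it runs. For a continuous convex function $h$ on $K$ and a parameter $\tau>0$, define
\[
h^*(y)=\max_{x\in K}\{\ip{y}{x}-h(x)\},\qquad \Psi_h(y)=\E\,h^*(y+\tau Z).
\]
The function $h^*$ is convex and Lipschitz, and its gradient lies in $K$ wherever it exists. Hence $\Psi_h$ is smooth and convex, with $\nabla\Psi_h(y)=\E\,\nabla h^*(y+\tau Z)\in K$. This is the Gaussian smoothing of \citet{abernethy2014}, and $\nabla\Psi_h(y)$ is a Gaussian version of the functional Steiner point of \citet{sellke2020}.

Algorithm~\ref{alg:main} mixes two kinds of step. Most iterations are SMD steps with one sample. Occasionally, it averages $b$ samples and adds a ReLU neuron to $h$, so that $h$ is always an ICNN with one hidden layer. Each neuron is a softened cut.

\begin{algorithm}[h]
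\caption{SMD with a growing potential}\label{alg:main}
\begin{algorithmic}[1]
\Require Set $K$, budget $T\ge3$, batch size $b\ge 1$, smoothing parameter $\tau$
\State $y^{(0)}=0$, $h_0=0$, $N=\lfloor T/3\rfloor$, $\lambda=2\sqrt b$
\For{$t=0,\dots,N-1$}
\State $x^{(t)}=\nabla\Psi_{h_t}(y^{(t)})$
\State With probability $b/(b+1)$, take a \emph{mirror step}:
\Statex \hspace{3em}$y^{(t+1)}=y^{(t)}-\stocG(x^{(t)},\xi^{(t)})$, \quad $h_{t+1}=h_t$
\State Otherwise, let $\hat g$ be the mean of $b$ queries at $x^{(t)}$ and take a \emph{learning step}:
\Statex \hspace{3em}$y^{(t+1)}=y^{(t)}$, \quad $h_{t+1}=h_t+\lambda\ip{\hat g}{\,\cdot-x^{(t)}}_+$
\EndFor
\State \textbf{return} $\hat x=\frac1N\sum_{t<N}x^{(t)}$. If a step would exceed the budget, stop and return any point of $K$.
\end{algorithmic}
\end{algorithm}

We analyze the method with the energy
\[
\mathcal E^{(t)}=\Psi_{h_t}(y^{(t)})+h_t(x^*)-\ip{y^{(t)}}{x^*}.
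\]
Taking $x=x^*$ in the definition of $h_t^*$ shows that $\mathcal E^{(t)}\ge0$, and initially $\mathcal E^{(0)}\le\tau w$. The first lemma bounds the effect of noise, whatever potential has been learned.

\begin{lemma}\label{lem:noise}
If $\E\,\phi(\zeta)\le\E\,\phi(\nu Z)$ for all convex $\phi$, then $\E\,\Psi_h(y-\zeta)\le\Psi_h(y)+\nu^2w/(2\tau)$ for all $h$ and $y$.
\end{lemma}
\begin{proof}
Since $\Psi_h$ is convex, the left side is at most $\E\,h^*(y+\sqrt{\tau^2+\nu^2}\,Z)$. Using $h^*(a+a')\le h^*(a)+\max_{x\in K}\ip{a'}{x}$, this is at most $\Psi_h(y)+(\sqrt{\tau^2+\nu^2}-\tau)w$.
\end{proof}

A mirror step also incurs a second-order error from $g$ itself, which limits the usual analysis to the rate $T^{-1/2}$. This error is large only if the points $\nabla h^*(y+\tau Z)$ are widely spread in the direction $g$. In that case, a neuron in this direction removes a large amount of energy. The next proposition shows that the second effect compensates for the first in expectation, so the algorithm never has to test which case it is in.

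\begin{proposition}\label{prop:step}
Suppose that Assumptions~\ref{as:g} and~\ref{as:noise} hold and $\tau\ge8L\sqrt{b\log T}$. Run Algorithm~\ref{alg:main} without the budget check, and let $\E_t$ denote expectation given the first $t$ iterations. Then
\[
\frac{b+1}{b}\,\E_t\big[\mathcal E^{(t+1)}-\mathcal E^{(t)}\big]\le-\big(f(x^{(t)})-f^*\big)+3\delta+\frac{2LD}{T}+\frac{5\sigma^2w}{2\tau}+\frac{2\sigma D}{b}.
\]
\end{proposition}
\begin{proof}
Deferred to Appendix~\ref{app:upper}.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:g} and~\ref{as:noise} hold and $T\ge3$. With
\[
b=\min\{1+\lfloor b_0\rfloor,\lfloor\sqrt T\rfloor\},\qquad \tau=8L\sqrt{b\log T}+\sigma\sqrt T,
\]
Algorithm~\ref{alg:main} makes at most $T$ queries and satisfies
\[
\E f(\hat x)-f^*\le4\delta+C\sqrt{\log T}\;\mathcal R_T.
\]
\end{theorem}
\begin{proof}
First omit the budget check. Sum Proposition~\ref{prop:step} over $t$, and use $\mathcal E^{(N)}\ge0$, $\mathcal E^{(0)}\le\tau w$, $N\ge T/5$, $D\le w$ and the convexity of $f$. This gives
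\[
\E f(\hat x)-f^*\le3\delta+C\Big(\frac{Lw\sqrt{b\log T}}{T}+\frac{\sigma D}{b}+\frac{\sigma w}{\sqrt T}\Big).
\]
The choice of $b$ gives $Lw\sqrt b/T\le Lw/T+\mathcal M_T$ and $\sigma D/b\le\mathcal M_T+2\sigma w/\sqrt T$.

The budget can be exceeded only if there are more than $2N/b$ learning steps. By Chernoff's bound, this has probability at most $e^{-N/(3b)}\le e^{-\sqrt T/15}\le C/T$. Every point of $K$ has error between $0$ and $LD+\delta$ by (\ref{eq:minty}). The budget check therefore adds at most $\delta+CLw/T$.
\end{proof}

\begin{remark}
The mixed term comes from the choice of batch size. A noisy neuron may penalize $x^*$, which costs $\sigma D/b$ per iteration. Larger batches reduce this cost but leave fewer neurons, which requires more smoothing and costs $Lw\sqrt b/T$. The mixed term is the largest of the three exactly when $\sqrt s/T\le\sigma/L\le(sT)^{-1/4}$.
\end{remark}

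\section{Lower Bounds for Learned Optimizers}\label{sec:lower}

We now construct problems with a narrow valley $v\approx Bu$, where $B$ is a random matrix with $m$ rows. Inside the valley lies a chain of $k$ hidden directions, which can only be found one at a time. Without noise, a subgradient on the side of the valley reveals a whole row of $B$. With noise, it reveals little more than the index of that row. The optimizer must then locate the valley again for each new direction, at a cost of about $m$ queries each time.

The chain and the coupling argument that hides it follow \citet{nemirovski1994} and \citet{woodworth2016}. Combining such a chain with a random $\ell_\infty$ barrier is an idea of \citet{marsden2022}, who used it for memory lower bounds. Here noise takes the place of limited memory.

Fix integers $k,m\ge1$ and a number $\theta\in(0,1/4]$, and set
\[
\Lambda=\log(8mk),\qquad \kappa=\frac8\theta,\qquad \eta=\frac{\theta}{132k\sqrt\Lambda},\qquad d=\Big\lceil\frac{8\Lambda}{\eta^2}\Big\rceil,\qquad p=\frac1{40mk^3}.
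\]
The hidden directions must be hard to guess, yet come from a set of small Gaussian width. The following lemma provides such a set.

\begin{lemma}\label{lem:code}
There is a finite list $\mathcal W$ of unit vectors in $\R^d$, with $\log|\mathcal W|\le C\log(8mk/\theta)$, such that for every $z\in\R^d$ at most a fraction $p$ of the $\omega\in\mathcal W$ satisfy $|\ip{\omega}{z}|>\eta\|z\|$.
\end{lemma}
\begin{proof}
For $\omega$ uniform on the sphere, the event has probability at most $2e^{-d\eta^2/2}\le p/2$. It is a disjoint union of two half-spaces, and half-spaces have VC dimension $d+1$. For $M$ independent samples, the expected largest deviation of the empirical frequencies is therefore at most $C\sqrt{d/M}$ \citep[Thm.~8.3.23]{vershynin2018}. Take $M=\lceil4C^2d/p^2\rceil$.
\end{proof}

The variable is $x=(u,v)$, with $u=(u_1,\dots,u_k)\in(\R^d)^k$ and $v\in\R^m$. Draw $\omega_1,\dots,\omega_k$ uniformly from $\mathcal W$, and draw $B\in\R^{m\times kd}$ with standard Gaussian entries, all independently. Define
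\begin{equation}\label{eq:hard}
f=\max_{0\le l\le k}f_l,\qquad
f_0(x)=\max\Big\{\kappa\|v-Bu\|_\infty,\ \frac{\|u\|}{\sqrt k}-1\Big\},\qquad
f_l(x)=\gamma_l-\ip{\omega_l}{u_l}\quad(l\ge1).
\end{equation}
Thus $f$ is a maximum of $2m+k$ affine pieces and one norm piece. The oracle selects an index $l$ and takes $g(x)\in\partial f_l(x)$. For $l=0$ it uses the gradient of the first maximal piece of $f_0$, with the norm piece listed last. We use two variants.
\begin{itemize}[leftmargin=*]
\item (\textit{Rounded}) Here $\gamma_l=1$. Values $f_l(x)$ in $[1-\theta,1+\theta]$ are rounded to $1$, and the smallest index with the largest rounded value is selected. The selected value is within $2\theta$ of $f(x)$, so $g(x)$ is a $2\theta$-subgradient.
\item (\textit{Exact}) Here $\theta=1/(4k)$ and $\gamma_l=1-2\theta(l-1)$. The smallest maximizing index is selected, so $g(x)\in\partial f(x)$.
\end{itemize}
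In both variants $\gamma_l\in[1/2,1]$, and $f$ attains its minimum value $0$ at $u^*=(\omega_1,\dots,\omega_k)$, $v^*=Bu^*$.

\begin{proposition}\label{prop:hard}
Consider either variant. Add noise $\mathcal N(0,\nu^2I)$ with $\nu\ge\kappa\sqrt k$ to the $u$-part of $g$, and independent centered Gaussian noise, possibly zero, to the $v$-part. There is an event $\mathcal G$, depending only on $(B,\omega_1,\dots,\omega_k)$, with the following properties.
\begin{enumerate}
\item On $\mathcal G$, we have $\|v^*\|\le5\sqrt{mk}$, and the rows of $B$ have norm at most $11\sqrt{kd}$. Hence the gradient of each piece has $u$-part of norm at most $Ck^{3/2}\Lambda/\theta^2$ and $v$-part of norm at most $\kappa$.
\item Every optimizer with budget $1\le T\le mk/(120\Lambda)$ satisfies $\PP(f(\hat x)\le1/4\mid\mathcal G)\le1/8$.
\end{enumerate}
\end{proposition}
\begin{proof}
A successful run determines $mk$ independent Gaussian variables to constant accuracy, while each query carries $\mathcal O(\Lambda)$ information about them. Deferred to Appendix~\ref{app:hard}.
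\end{proof}

\subsection{Application: Optimality of the Rate}

We rescale the rounded variant, taking the chain length $k$ to be about the batch size $b_0$.

\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,1]$ there is $c_\alpha>0$ such that the following holds. Let $L>0$, $0\le\sigma\le L$, $T\ge3$ and $s\le T\le s^3$, where $s=w^2/D^2$. Set
\[
\eps=c_\alpha\,\mathcal R_T/(\log T)^{3/2}.
\]
There are a dimension $n$, a compact convex set $K\subset\R^n$ of Gaussian width at most $w$ and diameter at most $D$, and a distribution over instances $(f,g)$ such that:
\begin{enumerate}
\item each $f$ is convex and $L$-Lipschitz with a global minimizer in $K$, and $g$ satisfies Assumption~\ref{as:g} with $\delta=\alpha\eps$;
\item with noise $\Delta\sim\mathcal N(0,\sigma^2I)$, every optimizer with budget $T$ satisfies $\PP(f(\hat x)-f^*>\eps)\ge1/2$.
\end{enumerate}
If $Lw/T$ or $\sigma w/\sqrt T$ is the largest term of $\mathcal R_T$, one can take $\delta=0$.
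\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:lower}.
\end{proof}

The distribution does not depend on the optimizer, so training on it does not help. For an example of the gap, take $T=s^3$ and $\sigma=L/\sqrt T$. The deterministic and statistical terms both equal $Lw/T$, whereas $\mathcal M_T=Lw/T^{8/9}$. Inexactness alone does not explain this loss, since for $\sigma=0$ Theorem~\ref{thm:upper} gives the error $4\delta+\tilde{\mathcal O}(Lw/T)$.

\begin{remark}
For $T>s^3$, Theorem~\ref{thm:lower} applies with the smaller diameter $wT^{-1/6}$. The upper and lower bounds then differ by at most a factor $(T/s^3)^{1/18}$ and logarithms. We do not close this gap.
\end{remark}

\begin{remark}
The rounded instances also satisfy the error condition of \citet[Thm.~2]{tan2024} on $K$. There the norm piece is never selected, and every affine piece vanishes at $x^*$. If $U(x)$ is the difference between $g(x)$ and the gradient of a maximal affine piece, then $\ip{U(x)}{x-x^*}$ is the difference of the two values at $x$. Its absolute value is at most $\delta$.
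\end{remark}

\subsection{Application: Unbiased Gradients in Fixed Dimension}

Consider a differentiable Lipschitz convex function on $\R^n$ with a minimizer of norm at most $R$, and an unbiased gradient oracle with $\E\|\Delta\|^2\le\sigma_V^2$. \citet[Open Problem~1]{marsden2025} ask whether $\tilde{\mathcal O}(R^2\sigma_V^2/\eps^2+n)$ queries suffice to find an $\eps$-optimal point, where $\tilde{\mathcal O}$ also hides logarithms of the Lipschitz constant. For the parameters below, this would be $\tilde{\mathcal O}(n)$.

\begin{theorem}\label{thm:exact}
Let $n$ be sufficiently large and $T\le c\,n^{10/9}/(\log n)^{11/9}$. For every optimizer with budget $T$, there are a differentiable, convex, $n^3$-Lipschitz function $f:\R^n\to\R$ with a minimizer in the unit ball, and a covariance matrix $\Sigma$ with $\operatorname{tr}\Sigma\le n$, such that with the oracle $\nabla f(x)+\mathcal N(0,\Sigma)$,
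\[
\PP\big(f(\hat x)-\min f\le1/8\big)\le1/4.
\]
\end{theorem}
\begin{proof}
Uses the exact variant, followed by a small smoothing. Deferred to Appendix~\ref{app:exact}.
\end{proof}

\section{Conclusions}

This work studied how much of the gain from a known solution set survives inexact and noisy subgradients. An SMD method that grows an ICNN potential attains the rate $\mathcal R_T$ up to a logarithm and an additive $4\delta$. Under the conditions of Theorem~\ref{thm:lower}, no optimizer does substantially better on the worst set. The optimal rate in that range therefore contains a $T^{-2/3}$ term which couples the Lipschitz constant, the geometry and the noise.

Several questions remain. We do not know whether the mixed term is necessary when $\delta=0$, since Theorem~\ref{thm:exact} rules out decoupling for a class defined by dimension rather than by width. The sharp rate for $T>s^3$ and the case of smooth objectives are also open. Finally, Algorithm~\ref{alg:main} evaluates the smoothed conjugate of its potential exactly. Replacing this map by a trained backward network, as in LMD, would be a natural step towards a practical method.

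\appendix

\section{Proof of Proposition~\ref{prop:step}}\label{app:upper}

Condition on the first $t$ iterations. Write $y,h,x$ for the current state, $g=g(x)$, and $\Psi=\Psi_h$. For $0\le r\le\lambda$, define
\[
A_r=\ip{g}{\nabla h^*(y-rg+\tau Z)-x},\qquad H=\E(A_\lambda)_+ .
\]
We have $|A_r|\le LD$, and $\E A_0=0$ since $x=\nabla\Psi(y)$. The second-order error of a mirror step will be at most $-\E A_1$, and a learning step will gain $\lambda H$. We first compare the two.

\begin{lemma}\label{lem:shift}
We have $-\E A_1\le4H/\lambda+2LD/T$.
\end{lemma}
\begin{proof}
Shifting the Gaussian measure gives $\E\,\phi(A_r)=\E[\phi(A_0)\rho_r]$ for continuous $\phi$, where
\[
\rho_r=\exp\Big(-\frac{r\ip{g}{Z}}{\tau}-\frac{r^2\|g\|^2}{2\tau^2}\Big).
\]
Let $\ell=2\sqrt{\log T}\ge1$ and $\Omega=\{|\ip{g}{Z}|\le L\ell\}$. Then $\PP(\Omega^c)\le e^{-\ell^2/2}=T^{-2}$. Since $\tau\ge2\lambda\ell L$, on $\Omega$ we have
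\[
|\log\rho_r|\le\frac{r}{2\lambda}+\frac{r^2}{8\lambda^2}\le\frac{5r}{8\lambda}.
\]
In particular, $\rho_\lambda\ge1/2$ and $|1-\rho_1|\le(e^{5/8}-1)/\lambda\le1/\lambda$ on $\Omega$. The first bound and $\E A_0=0$ give
\[
\E|A_0|=2\,\E(A_0)_+\le4H+2LD/T^2.
\]
Moreover, $\E(1-\rho_1)^2=e^{\|g\|^2/\tau^2}-1\le1$. Using the second bound on $\Omega$ and Cauchy--Schwarz on $\Omega^c$,
\[
-\E A_1=\E[A_0(1-\rho_1)]\le\frac{\E|A_0|}{\lambda}+\frac{LD}{T}\le\frac{4H}{\lambda}+\frac{2LD}{T}.\qedhere
\]
\end{proof}

\textbf{Mirror step.} By Lemma~\ref{lem:noise} at the point $y-g$, the expected change of energy is at most
\[
\Psi(y-g)-\Psi(y)+\ip{g}{x^*}+\frac{\sigma^2w}{2\tau}.
\]
Convexity gives $\Psi(y-g)-\Psi(y)\le-\ip{g}{\nabla\Psi(y-g)}=-\ip{g}{x}-\E A_1$. By (\ref{eq:minty}) and Lemma~\ref{lem:shift}, the expected change is at most
\begin{equation}\label{eq:mirror}
-(f(x)-f^*)+\delta+\frac{4H}{\lambda}+\frac{2LD}{T}+\frac{\sigma^2w}{2\tau}.
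\end{equation}

\textbf{Learning step.} Write $\hat g=g+\bar\Delta$. Applying Assumption~\ref{as:noise} to one sample at a time shows that $\E\,\phi(\bar\Delta)\le\E\,\phi(\sigma Z/\sqrt b)$ for all convex $\phi$. The new potential $\tilde h$ dominates both $h$ and $h+\lambda\ip{\hat g}{\cdot-x}$. Hence, for every $a\in\R^n$,
\[
\tilde h^*(a)\le\min\big\{h^*(a),\ h^*(a-\lambda\hat g)+\lambda\ip{\hat g}{x}\big\}.
\]
Let $J(a)=\E\,h^*(a-\lambda\hat g)-h^*(a-\lambda g)$, which is nonnegative by Jensen's inequality. The expectation of a minimum is at most the minimum of the expectations, so
\[
\E\,\tilde h^*(a)\le J(a)+\min\big\{h^*(a),\ h^*(a-\lambda g)+\lambda\ip{g}{x}\big\}.
\]
Now take $a=y+\tau Z$. Convexity of $h^*$ gives $h^*(a-\lambda g)+\lambda\ip{g}{x}\le h^*(a)-\lambda A_\lambda$ almost surely, so the minimum is at most $h^*(a)-\lambda(A_\lambda)_+$. Lemma~\ref{lem:noise} gives $\E J(y+\tau Z)\le\lambda^2\sigma^2w/(2b\tau)=2\sigma^2w/\tau$. Therefore
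\[
\E\,\Psi_{\tilde h}(y)\le\Psi(y)-\lambda H+2\sigma^2w/\tau.
\]
Since $x\in K$, (\ref{eq:minty}) gives $\ip{g}{x^*-x}\le\delta$. It follows that
\[
\E\,\tilde h(x^*)-h(x^*)\le\lambda\big(\delta+\E|\ip{\bar\Delta}{x^*-x}|\big)\le\lambda\delta+2\sigma D.
\]
The expected change of energy is thus at most
\begin{equation}\label{eq:learn}
-\lambda H+\frac{2\sigma^2w}{\tau}+\lambda\delta+2\sigma D.
\end{equation}

The left side of the proposition is at most (\ref{eq:mirror}) plus $1/b$ times (\ref{eq:learn}). Since $\lambda/b=4/\lambda\le2$, the terms in $H$ cancel and the stated bound follows. \qed

\section{Proofs in Section~\ref{sec:lower}}

We use two standard facts on mutual information. The first is that a vector $M$ observed in independent noise $\mathcal N(0,\nu^2I)$ conveys at most $\E\|M\|^2/(2\nu^2)$ nats. The second is Fano's inequality in its volume form \citep[see][]{duchi2013}. Let $V$ have law $\pi$ and be independent of $S$. If a set $\mathcal A$ is determined by $(S,Y)$ and always satisfies $\pi(\mathcal A)\le q<1$, then
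\begin{equation}\label{eq:fano}
\PP(V\in\mathcal A)\le\frac{I(V;Y\mid S)+\log2}{\log(1/q)}.
\end{equation}
This is the data processing inequality for the event $\{V\in\mathcal A\}$.

\subsection{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

Split $B=(B_1,\dots,B_k)$ into blocks of $d$ columns. Let $Q\in\R^{m\times k}$ have columns $B_l\omega_l$ and rows $Q_r$, and let $B^\perp$ have blocks $B_l(I-\omega_l\omega_l^\top)$. Let $S$ consist of $\omega_1,\dots,\omega_k$, $B^\perp$ and the random seed of the optimizer. Then $Q$ has independent standard Gaussian entries, is independent of $S$, and
\begin{equation}\label{eq:split}
(Bu)_r=(B^\perp u)_r+\sum_{i=1}^kQ_{ri}\ip{\omega_i}{u_i}.
\end{equation}

\textbf{The event $\mathcal G$.} A $\chi^2_j$ variable $X$ has $\E e^{X/4}=2^{j/2}$, so the maximum of $m$ such variables has mean at most $2j+4\log m$. Hence
\[
\E\max_r\|Q_r\|^2\le6k\Lambda,\qquad \E\max_r\|B^\top e_r\|^2\le6kd,\qquad \E\|v^*\|^2=mk.
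\]
Let $\mathcal G$ be the event that each of the three variables is at most $20$ times the stated bound. Then $\PP(\mathcal G)\ge17/20$, and part 1 follows from $d\le Ck^2\Lambda^2/\theta^2$.

\textbf{Directions are found one at a time.} Fix $1\le l\le k$. Call a point $x=(u,v)$ \emph{$l$-passing} if $f_0(x)\le2$ and $\ip{\omega_l}{u_l}\ge\theta$. Call it \emph{$l$-quiet} if $|\ip{\omega_i}{u_i}|\le\eta\|u_i\|$ for all $i>l$.

We claim that at an $l$-quiet point that is not $l$-passing, the oracle selects an index at most $l$. Since $\|u\|\le\sqrt k(1+f_0(x))$ and $\eta\sqrt k\le\theta/3$, we have
\[
f_i(x)\le\gamma_i+\tfrac\theta3(1+f_0(x))\qquad(i>l).
\]
If $f_0(x)>2$, then $f_i(x)<f_0(x)$, and this remains true after rounding. Otherwise $f_i(x)\le\gamma_i+\theta$, while $f_l(x)>\gamma_l-\theta$ because $x$ is not $l$-passing. In the exact variant, $\gamma_i+\theta\le\gamma_l-\theta$. In the rounded variant, the rounded value of $f_i(x)$ is at most $1$ and that of $f_l(x)$ is at least $1$. This proves the claim.

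We may assume that exactly $T$ queries $x^{(1)},\dots,x^{(T)}$ are made, and we put $x^{(T+1)}=\hat x$. Let $t_l$ be the first $t\le T$ for which $x^{(t)}$ is $l$-passing, or $T+1$ if there is none.

For each $l$, consider an auxiliary run with the same seed and noise, in which the oracle applies its rule to $f_0,\dots,f_l$ only. Its $T+1$ points are independent of $\omega_{l+1},\dots,\omega_k$. By Lemma~\ref{lem:code}, outside an event of probability at most $k^2(T+1)p\le1/20$, all points of the $l$-th auxiliary run are $l$-quiet, for every $l$. In that case, the claim and induction on $t$ show that the actual run and the $l$-th auxiliary run have the same points for $t\le t_l$. Consequently,
\begin{equation}\label{eq:quiet}
\PP\big(x^{(t_l)}\text{ is $l$-quiet for every }l\big)\ge19/20.
\end{equation}

\textbf{Each query carries little information.} Attach to each response a label recording which of the $2m+k+1$ pieces was used, and whether $f_0(x^{(t)})\le2$. There are at most $8mk$ labels, so a label has entropy at most $\Lambda$. Given $S$, the past and the label, $g(x^{(t)})$ is a known vector unless the piece comes from a row $r$ of $B$. In that case it is a known vector plus $\pm\kappa(Q_{r1}\omega_1,\dots,Q_{rk}\omega_k)$ in the $u$-part, and the latter has norm $\kappa\|Q_r\|$. Let $Y$ be the sequence of all labels and responses. The chain rule gives
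\begin{equation}\label{eq:info}
I(Q;Y\mid S)\le T\Big(\Lambda+\frac{\kappa^2}{2\nu^2}\,\E\max_r\|Q_r\|^2\Big)\le4\Lambda T.
\end{equation}

\textbf{Success requires much information.} The times $t_l$ and the points $x^{(t_l)}$ are determined by $(S,Y)$. So are the numbers
\[
\beta_{li}=\ip{\omega_i}{u_i^{(t_l)}},\qquad z_{rl}=\big(v^{(t_l)}-B^\perp u^{(t_l)}\big)_r .
\]
If $\beta_{ll}<\theta$ for some $l$, let $\mathcal A$ be empty. Otherwise let
\[
\mathcal A=\Big\{Q'\in\R^{m\times k}:\ \Big|\sum_{i\le l}Q'_{ri}\beta_{li}-z_{rl}\Big|\le\frac\theta2\ \text{ for all }r,l\Big\}.
\]
Given the earlier entries in its row, each $Q'_{rl}$ is confined to an interval of length at most $1$. Thus $\mathcal A$ has Gaussian measure at most $(2\pi)^{-mk/2}$. By (\ref{eq:fano}) and (\ref{eq:info}),
\[
\PP(Q\in\mathcal A)\le\frac{4\Lambda T+\log2}{mk\log\sqrt{2\pi}}\le\frac{6\Lambda T}{mk}\le\frac1{20}.
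\]

Now suppose that $f(\hat x)\le1/4$, and that $\mathcal G$ and the event in (\ref{eq:quiet}) occur. Since $\gamma_l\ge1/2$ and $\theta\le1/4$, the output is $l$-passing for every $l$. Hence $x^{(t_l)}=(u,v)$ is both $l$-passing and $l$-quiet. This gives $\beta_{ll}\ge\theta$, $\|v-Bu\|_\infty\le\theta/4$, $\|u\|\le3\sqrt k$, and
\[
\Big|\sum_{i>l}Q_{ri}\beta_{li}\Big|\le\|Q_r\|\,\eta\|u\|\le11\sqrt{k\Lambda}\cdot\eta\cdot3\sqrt k=\frac\theta4 .
\]
By (\ref{eq:split}), we obtain $Q\in\mathcal A$. Therefore $\PP(f(\hat x)\le1/4,\ \mathcal G)\le1/10$, and the conditional probability given $\mathcal G$ is at most $2/17<1/8$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We distinguish cases according to the largest term of $\mathcal R_T$, which is at least $\mathcal R_T/3$. Let $C_1$ be a sufficiently large absolute constant.

\textbf{The mixed term is largest.} The inequalities $\mathcal M_T\ge Lw/T$, $\mathcal M_T\ge\sigma w/\sqrt T$ and $T\le s^3$ give
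\[
1\le b_0\le\sqrt{T/s}\le s.
\]
Use the rounded variant, conditioned on $\mathcal G$, with
\[
\theta=\alpha/8,\qquad k=\lfloor b_0\rfloor,\qquad m=\lceil C_1T\log T/k\rceil .
\]
Then $120\Lambda T\le mk\le2C_1T\log T$ and $\Lambda\le C\log T$. In the rest of this case, constants may depend on $\alpha$. Rescale by
\[
F(a_1u,a_2v)=4\eps f(u,v),\qquad a_1=\frac{c_1D}{\sqrt{k\log T}},\qquad a_2=\frac{c_1w\sqrt k}{T\log T},
\]
and let
\[
K=a_1(\operatorname{conv}\mathcal W)^k\times a_2\{v:\|v\|\le5\sqrt{mk}\}.
\]
This set contains a global minimizer of $F$. By Lemma~\ref{lem:code}, its Gaussian width is at most
\[
a_1k\sqrt{2\log|\mathcal W|}+5a_2m\sqrt k\le Cc_1(D\sqrt k+w).
\]
Its diameter is at most $2a_1\sqrt k+10a_2\sqrt{mk}\le Cc_1(D+w\sqrt{k/T})$. Since $k\le s$ and $ks\le T$, these two quantities are at most $w$ and $D$ when $c_1$ is small.

Rescaling multiplies the two parts of each gradient by $4\eps/a_1$ and $4\eps/a_2$. The rescaled oracle returns $\delta$-subgradients with $\delta=8\theta\eps=\alpha\eps$. Noise $\mathcal N(0,\sigma^2I)$ corresponds to $\nu=\sigma a_1/(4\eps)$. We need $\nu\ge\kappa\sqrt k$, and we need the $v$-part and the $u$-part of each gradient to have norm at most $L/2$. By part 1 of Proposition~\ref{prop:hard}, it suffices that, respectively,
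\[
\eps\le\frac{c\,\sigma D}{k\sqrt{\log T}},\qquad
\eps\le\frac{c\,Lw\sqrt k}{T\log T},\qquad
\eps\le\frac{c\,LD}{k^2(\log T)^{3/2}}.
\]
Now $\sigma D/k\ge\mathcal M_T$ and $Lw\sqrt k/T\ge\mathcal M_T/\sqrt2$. Also $b_0^{5/2}\sqrt s\le b_0^2s\le T$, which gives $LD/k^2\ge Lw\sqrt{b_0}/T=\mathcal M_T$. All three conditions therefore hold for small $c_\alpha$. Part 2 of Proposition~\ref{prop:hard} yields $\PP(F(\hat x)\le\eps)\le1/8$.

The two remaining cases use classical constructions with exact subgradients.

\textbf{The term $Lw/T$ is largest.} Let $n=\lceil C_1T\log T\rceil$, $r=w/(2n)$ and $K=[-r,r]^n$. The width is at most $w$, and the diameter is $w/\sqrt n\le D$ since $T\ge s$. Take $f(x)=L\|x-x^*\|_\infty$, with $x^*$ a uniformly random vertex, and a subgradient in $\{\pm Le_i\}$. Each response carries at most $\log(2n)$ nats, and an error below $Lr$ determines $x^*$. By (\ref{eq:fano}), such an error has probability at most $(T\log(2n)+\log2)/(n\log2)\le1/2$. Finally, $Lr>\eps$ for small $c_\alpha$.

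\textbf{The term $\sigma w/\sqrt T$ is largest.} Let $K$ be the ball of radius $D/2$ in dimension $n=\lceil s\rceil$, whose width is at most $w$. Take $f(x)=\mu\|x-x^*\|$, with $x^*$ uniform in $K$ and $\mu=\sigma\sqrt{s/T}\le L$. The responses carry at most $T\mu^2/(2\sigma^2)\le n/2$ nats. By (\ref{eq:fano}),
\[
\PP\big(\|\hat x-x^*\|\le e^{-3}D/2\big)\le\frac{n/2+\log2}{3n}\le\frac12 .
\]
Outside this event, the error exceeds $e^{-3}\sigma w/(2\sqrt T)$, which is at least $\eps$ for small $c_\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Use the exact variant with $m=\lceil n/2\rceil$ and $k=\lfloor c_1(n/\log^2n)^{1/9}\rfloor$, for a small absolute constant $c_1$. Let the $u$-part have noise level $\nu=\kappa\sqrt k=32k^{3/2}$, and let the $v$-part be noiseless. Then $kd\le Ck^5\log^2n$, so $kd+m\le n$ for large $n$. The objective will not depend on the remaining coordinates. For small $c$, the budget satisfies $T\le mk/(120\Lambda)$. We work in the coordinates $(u,v)$ and rescale at the end, by a linear map that depends only on $n$.

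\textbf{Avoiding ties.} Let $\zeta$ be uniform in the unit ball of $\R^{kd+m}$. Running the given optimizer on $f(\cdot+\zeta)$ defines a randomized optimizer for $f$. By Proposition~\ref{prop:hard}, we can fix an instance in $\mathcal G$ with $\PP(f(\hat x+\zeta)\le1/4)\le1/8$.

Let $\varphi_1,\dots,\varphi_P$ be its $P=2m+k+1$ pieces. The points where two pieces agree form a Lebesgue null set. Given $\zeta$ and the past, each response has a density in its $u$-part and takes one of finitely many values in its $v$-part. The joint law of $\zeta$, the seed and the responses is therefore absolutely continuous with respect to a law under which $\zeta$ is independent of the rest. Under that law, almost surely no point $x^{(t)}+\zeta$ is a tie, and so the same holds under the actual law. Choose $r\in(0,1/8]$ such that, with probability at least $7/8$, the largest piece exceeds all others by more than $r$ at each of these points.

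\textbf{Smoothing.} Let $\tilde f(x)=\E\max_j\{\varphi_j(x)+r\chi_j\}$, where the $\chi_j$ are independent and uniform on $[0,1]$. This function is convex and satisfies $f\le\tilde f\le f+r$. It is differentiable, because the maximizing index is almost surely unique and the norm piece is never maximal near $u=0$. Its gradient is a convex combination of the gradients of the pieces, and equals $g$ wherever the gap between the two largest pieces exceeds $r$.

The runs on $f(\cdot+\zeta)$ and $\tilde f(\cdot+\zeta)$ thus coincide with probability at least $7/8$. Any $1/8$-optimal point of $\tilde f$ has $f\le1/4$. Hence, for some fixed $\zeta$, the optimizer finds a $1/8$-optimal point of $\tilde f(\cdot+\zeta)$ with probability at most $1/4$.

\textbf{Rescaling.} The function $\tilde f$ is coercive, and its minimizers satisfy $f\le1/8$. By (\ref{eq:hard}) and the bound on the rows of $B$, a minimizer of $\tilde f(\cdot+\zeta)$ has $\|u\|\le3\sqrt k$ and $\|v\|\le n^2/2$ for large $n$. In the coordinates $(u/(6\sqrt k),\,v/n^2)$, it lies in the unit ball. By part 1 of Proposition~\ref{prop:hard}, the Lipschitz constant in these coordinates is at most $Ck^4\log n+32kn^2\le n^3$. The noise covariance has trace
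\[
36k\cdot kd\,\nu^2\le Ck^9\log^2n\le n,
\]
provided that $c_1$ is small enough. \qed

\end{document}
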